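# A Lower Bound for Iterative Solvers of Elliptic Control Problems with Both Control and State Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite difference discretization of distributed Poisson control on the unit cube in dimension $d\ge2$ is considered, with one upper bound on the control and one on the state. The cost parameter is fixed and a uniform Slater condition holds. The iterations studied are those whose steps exchange polylogarithmically many messages of interface size, in polylogarithmic precision, between the two halves of the domain. They include nonlinear multigrid V-cycles, the overlapping Schwarz method, and gradient, splitting, and Krylov steps built on exact Poisson solves. It is proved that, in the worst case and up to logarithms, every such iteration needs $h^{-1/2}$ steps to halve the error of a fixed initial guess. If either bound is removed, logarithmically many steps suffice. The lower bound also holds for one step of the primal-dual active set strategy with partial observation and a cost parameter polynomially small in $h$. The hard data oscillate on the scale of the grid. The construction further reduces arbitrary dense systems of linear inequalities to the planar control problem.

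**Key words.** control and state constraints, mesh independence, primal-dual active set strategy, communication complexity

## 1. Introduction

We study the cost of solving

$$
\text{(P)}\qquad
\begin{cases}
\min\ \frac12|y-z|^2+\frac\beta2|u|^2\\
\text{subject to } Ly=u,\quad u\le\psi,\quad y\le\varphi .
\end{cases}
$$

All functions are defined on the set $\Omega_h$ of interior nodes of the uniform grid on $(0,1)^d$, where $d\ge2$ and $h=1/n$. The matrix $L=-\Delta_h$ is the $(2d+1)$-point Dirichlet Laplacian, $|\cdot|$ is the Euclidean norm, and $\beta\in(0,1]$. We put $N=n^d$.

Without the bound on $y$, this is the discretized model problem of Hintermüller, Ito, and Kunisch [HIK, Example 1]. They identified the primal-dual active set strategy with a semismooth Newton method and proved local superlinear convergence in function space. They also explained why this theory does not carry over to state constraints: the multiplier is only a measure. Numerically the iteration count then grows under refinement [PH]. This leaves open whether a better designed iteration can solve (P) at a linear rate independent of $h$.

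We give a negative answer for a large class of iterations. The class is defined only by the amount of information that crosses the middle of the domain, and the result uses no complexity hypothesis. The obstruction is the interaction of the two bounds. With the state bound alone, or the control bound alone, an iteration of this class does converge at a mesh-independent rate.

Earlier results in this direction are positive, and they concern special cases.

- Schwarz methods converge linearly for obstacle problems [BTW] and for fourth order variational inequalities, including pure state constraints [P].
- Obstacle problems for graph Laplacians can be solved in nearly linear time [CPW].
- In the absence of bounds, preconditioners that are robust in $h$ and $\beta$ exist for distributed control with full observation [SZ] and with limited observation [MNN].

Simultaneous bounds are usually treated by regularization and path following [HK].

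On the negative side, several structured linear systems and linear programs are known to be as hard as general ones [KZ, DKZ]. Our reduction is in that spirit. Bounding the information flow through a geometric cut goes back to Thompson [T]. For communication in convex optimization see [TL], and see [AS] for bounds on the number of rounds under structural assumptions on the iterates. The null vector problem used below was studied for one-pass streaming algorithms in [DKS]. Planting a vector and following likelihood ratios from round to round is an idea of [SER]. The spherical Radon transform was applied to communication problems in [KR]. We know of no earlier lower bound of the present kind for (P).

The paper is organized as follows. Section 2 embeds systems of linear inequalities in (P). Section 3 bounds the communication needed to find a common null vector of two matrices. Section 4 combines the two results, treats the linear systems of the active set strategy, and discusses the limits of the argument. Two proofs are deferred to Appendix A.

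We now specify the algorithms. Points of the cube are denoted by $\xi$.

**Definition 1.** A *split algorithm* is executed by two processors with unlimited computing power and shared random bits. The left one knows the data on $\{\xi_1\le 2/3\}$, and the right one knows the data on $\{\xi_1\ge 1/3\}$. They exchange $k\ge1$ binary messages, of prescribed order and lengths, with $B$ bits in total. The left processor then returns an approximate solution on $\{\xi_1\le1/2\}$, and the right one returns it on the remaining nodes.

Put $K=200\cdot3^dd^2$. We call the data *admissible* if

$$
\|z\|_\infty\le K,\qquad 1\le\psi\le K,\qquad 1\le\varphi\le K .
$$

Then $(y,u)=(0,0)$ is a Slater point uniformly in $h$, and (P) has a unique solution $(y^*,u^*)$. As a reference guess we take

$$
\bar y(\xi)=2\cdot3^d\prod_{i=1}^d\sin\pi\xi_i,\qquad \bar u=L\bar y .
$$

Unless stated otherwise, $C$ and $\kappa$ denote positive constants that depend only on $d$, and $n$ exceeds a threshold that depends only on $d$.

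**Theorem 1.1.** *Suppose that for all admissible data with $|y^*-\bar y|\ge N^{-16}$ a split algorithm returns, with probability at least $1/2$, a function $\tilde y$ such that*

$$
|\tilde y-y^*|\le\tfrac12|\bar y-y^*| .
$$

*Then*

$$
k\,(B+n^{d-1})\ \ge\ \kappa\,\frac{N}{\log^2n}. \tag{1.1}
$$

*The same holds if the algorithm instead returns $\tilde u$ with $|\tilde u-u^*|\le\frac12|\bar u-u^*|$.*

We speak of an *interface iteration* if, for a fixed $a>0$, its initialization and each of its steps require at most $\log^an$ messages of at most $n^{d-1}\log^an$ bits each.

**Corollary 1.1.** *An interface iteration needs at least $\kappa h^{-1/2}(\log n)^{-1-3a/2}$ steps, counting the initialization, to meet the requirement of Theorem 1.1. If its iterates satisfy*

$$
|y^j-y^*|\le N^a\rho_h^{\,j}+N^{-17}
$$

*for all $j$ and all admissible data, then $1-\rho_h\le C(a,d)\,h^{1/2}(\log n)^{2+3a/2}$.*

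*Proof.* For $j$ steps we have $k\le j\log^an$ and $B\le jn^{d-1}\log^{2a}n$. Inserting these bounds in (1.1) gives the first claim. If $\rho_h<1$, the assumed estimate reaches the error $2N^{-17}$ after $\lceil(a+17)\log N/(1-\rho_h)\rceil$ steps. This gives the second claim. ∎

*Remark 1.1.* Suppose that numbers are transmitted with polylogarithmically many bits. The common building blocks then have the following costs.

- Pointwise operations, and arbitrary linear or nonlinear solves within one half of the cube, need no messages.
- A stencil application, an inner product, or a coarse solve with $O(n^{d-1})$ data needs $O(1)$ messages of interface size.
- An exact Poisson solve needs two such messages. Each processor applies $L^{-1}$ to its half of the right-hand side and sends the trace on the cut. The other processor extends this trace harmonically.
- A V-cycle with Jacobi or multicolor smoothing needs $O(\log n)$ such messages.

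Corollary 1.1 therefore covers gradient, augmented Lagrangian, splitting, and V-cycle methods assembled from these operations. For active set, interior point, and path following methods with such inner solvers, it bounds the total number of inner iterations. □

## 2. The control problem as a system of linear inequalities

At a node where both $w$ and $Lw$ vanish, the values of $w$ at the neighbors add up to zero. Relations of this kind suffice to multiply a vector by an arbitrary matrix.

Consider the two-dimensional grid planes obtained by fixing the indices $i_3,\dots,i_d$ at even values in $[n/4,3n/4]$. Their number $m$ is of order $n^{d-2}$, and $m=1$ if $d=2$. For each plane $t=1,\dots,m$ let a matrix

$$
M^t=\begin{pmatrix}M^t_1\\ M^t_2\end{pmatrix}
$$

with $r$ columns and entries in $(-1,1)\cap2^{-\ell}\mathbb Z$ be given. We assume that the sizes of the two blocks do not depend on $t$, that each block has at most $n/200$ rows, and that

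$$
r(2\ell+1)\le n/200 . \tag{2.1}
$$

We write $M=\operatorname{diag}(M^1,\dots,M^m)$.

**Lemma 2.1.** *There exist sets $\mathcal S,\mathcal E\subset\Omega_h$, an input node for each column of $M$, an output node for each row of $M$, and a linear map $T_M$ from $\mathbb R^{mr}$ to the grid functions with the properties below. The input and output nodes are distinct and lie outside $\mathcal S$. Both $\mathcal E$ and $\Omega_h\setminus\mathcal S$ lie in $[1/5,4/5]^d$. Set*

$$
\operatorname{def}(w)=\max\Big\{\max_{\mathcal S}|w|,\ \max_{\mathcal E}h^2|Lw|\Big\}.
$$

(i) *The function $T_Mx$ takes the values $x$ at the inputs and $Mx$ at the outputs. It satisfies $\operatorname{def}(T_Mx)=0$ and $\|T_Mx\|_\infty\le n\|x\|_\infty$.*

(ii) *If $w$ takes the values $x$ at the inputs, then $\|w-T_Mx\|_\infty\le Cn^3\operatorname{def}(w)$.*

(iii) *If $T_0$ denotes the map for $M=0$, then $\|T_Mx-T_0x\|_\infty\le\max_i\sum_j|M_{ij}x_j|$ and*

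$$
\kappa n|x|^2\le|T_0x|^2\le|h^2LT_0x|^2\le Cn|x|^2 .
$$

(iv) *The set $\mathcal S$, the inputs, and the outputs do not depend on the entries of $M$. The entries of the blocks $M_1^t$ affect $\mathcal E$ only in $\{\xi_1<0.3\}$, and those of the blocks $M_2^t$ only in $\{\xi_1>0.7\}$.*

The construction is given in Appendix A. We next show that one-sided bounds and a bounded target force the defect to be small.

Let $Q=\Omega_h\cap[1/8,7/8]^d$ and $\mathcal S_0=\mathcal S\cap Q$. Given a right-hand side $b$ and a number $\delta>0$, define

$$
\begin{aligned}
z&=\bar y+\beta L^2\bar y+\mathbf 1_{\mathcal S_0}+h^2L\mathbf 1_{\mathcal E},\\
\psi&=\bar u\ \text{ on }\mathcal E,\qquad \psi=\bar u+1\ \text{ elsewhere},\\
\varphi&=\bar y\ \text{ on }\mathcal S_0,\qquad \varphi=\bar y+\delta b\ \text{ at the outputs},\qquad \varphi=\bar y+1\ \text{ elsewhere}.
\end{aligned} \tag{2.2}
$$

**Proposition 2.1.** *Let $R\ge1$, $\|b\|_\infty\le R$, and $0<\delta\le R^{-1}N^{-3}$. Then the data (2.2) are admissible. If $Mx\le b$ has a solution with $\|x\|_\infty\le R$, then $w=(y^*-\bar y)/\delta$ satisfies*

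$$
\operatorname{def}(w)\le CN^6R^2\delta,\qquad w\le b\ \text{ at the outputs}.
$$

*Proof.* The function $\bar y$ is positive, and $\bar y\ge2$ on $Q$. It is an eigenfunction of $L$ with an eigenvalue in $[1,d\pi^2]$. Together with $\|h^2L\|_{\infty\to\infty}\le4d$, this gives admissibility.

Substitute $y=\bar y+e$. A feasible $e$ satisfies $e\le0$ on $\mathcal S_0$ and $Le\le0$ on $\mathcal E$. On the feasible set the cost therefore equals, up to a constant,

$$
J(e)=\tfrac12|e|^2+\tfrac\beta2|Le|^2+\sum_{\mathcal S_0}|e|+\sum_{\mathcal E}h^2|Le| .
$$

By Lemma 2.1(i) we have $\|\delta T_Mx\|_\infty\le nR\delta\le1$ and $\|\delta LT_Mx\|_\infty\le4dn^3R\delta\le1$. Hence $\delta T_Mx$ is feasible, and the two sums in $J$ vanish for it. Since $n^2\le N$, the minimizer $e^*$ satisfies

$$
J(e^*)\le J(\delta T_Mx)\le CN^4R^2\delta^2=:\eta .
$$

In particular, $|e^*|\le\eta$ on $\mathcal S_0$ and $h^2|Le^*|\le\eta$ on $\mathcal E$.

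It remains to bound $e^*$ outside $Q$. Put $e'=\mathbf 1_Qe^*$. At a node whose stencil lies in $Q$ we have $Le'=Le^*$. Every other node lies outside $\mathcal E$, and its stencil meets $Q$ only in $\mathcal S_0$. There $|Le'|\le4dn^2\eta\le1$. Thus $e'$ is feasible, and $J(e^*)\le J(e')$ yields

$$
\sum_{\Omega_h\setminus Q}(e^*)^2\le N(4dn^2\eta)^2 .
$$

It follows that $\operatorname{def}(e^*)\le CN^2\eta$. The inequality at the outputs is the state constraint. ∎

**Theorem 2.1.** *Let $d=2$, let $M$ be a $p\times r$ matrix with entries in $(-1,1)\cap2^{-\ell}\mathbb Z$, and let $\gamma\in(0,1)$ and $R\ge\max(1,\|b\|_\infty)$. Suppose that $Mx\le b$ has a solution with $\|x\|_\infty\le R$. Then there are explicit admissible data on a grid with $n=O(p+r\ell)$ with the following property. From any $\tilde y$ with*

$$
\|\tilde y-y^*\|_\infty\le\gamma^2R^{-2}N^{-9}
$$

*one reads off a vector $\tilde x$ with $M\tilde x\le b+\gamma\mathbf 1$.*

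*Proof.* Use (2.2) with $M_1=M$, an empty block $M_2$, and $\delta=\gamma R^{-2}N^{-8}$. Let $x$ and $\tilde x$ be the input values of $(y^*-\bar y)/\delta$ and $(\tilde y-\bar y)/\delta$. Proposition 2.1 and Lemma 2.1(i), (ii) give

$$
Mx\le b+Cn^3N^{-2}\gamma\,\mathbf 1\le b+\tfrac\gamma2\mathbf 1 .
$$

Moreover, $\|M(\tilde x-x)\|_\infty\le r\gamma/N\le\gamma/2$. ∎

*Remark 2.1.* For $p=r$ the grid has $O(r^2\ell^2)$ nodes. Suppose that some method, of whatever type, solves the planar problem (P) to accuracy $\varepsilon$ with $N\log^{O(1)}(N/\varepsilon)$ operations. It would then solve dense square systems of linear equations or inequalities with $r^2(\ell\log(rR/\gamma))^{O(1)}$ operations. To our knowledge no algorithm of that complexity is available. □

## 3. Communication analysis: A common null vector

Let $r=2s-1$ with $s\ge2$. Choose $v^1,\dots,v^m$ independently and uniformly on the unit sphere $S^{r-1}$. Given these vectors, let $X^t$ and $Y^t$ be $(s-1)\times r$ matrices whose rows are independent standard Gaussian vectors in $(v^t)^\perp$. One processor receives $X=(X^t)_t$ and the other receives $Y=(Y^t)_t$. Almost surely $\ker X^t$ and $\ker Y^t$ have dimension $s$, and their intersection is spanned by $v^t$. We denote the law of $v=(v^t)_t$ by $\sigma$.

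We use the inequality of Busemann and Straus [BS] and Grinberg [Gr], in the version for bounded Borel sets $D\subset\mathbb R^r$ proved by Gardner [Ga]:

$$
\int\operatorname{vol}_s(D\cap V)^r\,dV\le\frac{\omega_s^{\,r}}{\omega_r^{\,s}}\operatorname{vol}_r(D)^s . \tag{3.1}
$$

Here $dV$ is the invariant probability measure on the $s$-dimensional subspaces, and $\omega_j$ is the volume of the unit ball of $\mathbb R^j$.

**Lemma 3.1.** *Let $\mathcal X$ be a Borel set with $a=\mathbb P(X\in\mathcal X)>0$, and put $f(v)=a^{-1}\mathbb P(X\in\mathcal X\mid v)$. Then $\|f\|_{L^2(\sigma)}\le a^{-1/r}$.*

*Proof.* For a bounded Borel function $F\ge0$ on $S^{r-1}$, let $\mathcal RF(V)$ be its mean over $S^{r-1}\cap V$. Apply (3.1) to the star-shaped set with radial function $F^{1/s}$. In polar coordinates, and with probability measures throughout, we obtain

$$
\|\mathcal RF\|_{L^r}\le\|F\|_{L^{r/s}}\le\|F\|_{L^2},
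$$

where the second step uses $r<2s$. We apply this bound in one variable at a time and interchange the norms by Minkowski's integral inequality, which is possible since $2\le r$. This gives $\|\mathcal R^{\otimes m}F\|_{L^r}\le\|F\|_{L^2(\sigma)}$ for nonnegative bounded functions on $(S^{r-1})^m$.

By orthogonal invariance, the subspaces $\ker X^t$ are independent and uniformly distributed. Given $X$, the vectors $v^t$ are independent and uniform on the unit spheres of these subspaces. Hölder's inequality therefore yields

$$
\|f\|_{L^2}^2=a^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal X}(X)f(v)\big]
\le a^{-1/r}\|\mathcal R^{\otimes m}f\|_{L^r}\le a^{-1/r}\|f\|_{L^2}. \qquad ∎
$$

**Theorem 3.1.** *Let $\rho\in(0,1)$. Suppose that the processors exchange $k\ge1$ messages, of prescribed order and lengths, with $B$ bits in total. Suppose also that the messages and the shared random bits determine a vector $\zeta=(\zeta^t)_t\in\mathbb R^{mr}$ with $|\zeta|^2\le m$ and*

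$$
\mathbb P\Big(\sum_t|(\zeta^t,v^t)|\ge\rho m\Big)\ge20^{-m}. \tag{3.2}
$$

*Then $k\,(B+mr+r\log2k)\ge\kappa\rho^2mr^2$ with an absolute constant $\kappa>0$.*

*Proof.* By averaging we may fix the random bits. Let $\tau$ be a possible sequence of the first $j$ messages. The inputs that produce $\tau$ form a product $\mathcal X_\tau\times\mathcal Y_\tau$. Here $\mathcal X_\tau$ consists of the inputs of the first processor that are consistent with its own messages in $\tau$, and $\mathcal Y_\tau$ is defined likewise.

Put $a_\tau=\mathbb P(X\in\mathcal X_\tau)$ and $a'_\tau=\mathbb P(Y\in\mathcal Y_\tau)$. The products partition the input space, so $\sum_\tau a_\tau a'_\tau=1$. Sequences with $a_\tau a'_\tau=0$ occur with probability zero and are discarded. Let $f_\tau$ and $g_\tau$ be the functions of Lemma 3.1 for the two sets. Since $X$ and $Y$ are independent given $v$, the joint law of $(\tau,v)$ is

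$$
a_\tau a'_\tau\,f_\tau(v)g_\tau(v)\,d\sigma(v). \tag{3.3}
$$

There are at most $2^B$ sequences $\tau$. Lemma 3.1 and Hölder's inequality give

$$
\mathbb E\,\frac{f_\tau(v)}{g_\tau(v)}
\le\sum_\tau a_\tau a'_\tau\|f_\tau\|_{L^2}^2
\le\sum_\tau(a_\tau a'_\tau)^{1-2/r}\le2^{2B/r}. \tag{3.4}
$$

The same bound holds with $f$ and $g$ interchanged.

Set $\Lambda=2k\cdot20^m\cdot2^{2B/r}$. By (3.4) and Markov's inequality, there is an event of probability at most $\frac1220^{-m}$ outside which the following holds. After each message, the sender's function at $v$ is at most $\Lambda$ times the receiver's function at $v$. A message leaves the receiver's function unchanged, and initially $f=g=1$. By induction, outside this event $f_\tau(v)g_\tau(v)\le\Lambda^{2k}$ for the complete sequence $\tau$.

Now let $\zeta$ be a fixed vector with $|\zeta|^2\le m$. The even moments of $(\zeta^t,v^t)$ are bounded by those of a centered Gaussian variable with variance $|\zeta^t|^2/r$. Hence

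$$
\mathbb E\,e^{\lambda|(\zeta^t,v^t)|}\le2e^{\lambda^2|\zeta^t|^2/(2r)} .
$$

Taking $\lambda=\rho r$, we see that the inequality inside (3.2) holds on a set of $\sigma$-measure at most $2^me^{-\rho^2mr/2}$. Together with (3.2) and (3.3), this gives

$$
\tfrac1220^{-m}\le\Lambda^{2k}\,2^me^{-\rho^2mr/2}.
$$

Thus $\rho^2mr\le Ck(m+\log2k+B/r)$, which is the assertion. ∎

## 4. The lower bounds on the grid

We insert the random matrices of section 3 into the construction of section 2. Let $\ell=\lceil7\log_2N\rceil$, let $r$ be the largest odd integer satisfying (2.1), and let $m$ be the number of planes. Then $r$ is of order $n/\log n$, and

$$
mr^2\ge\kappa N/\log^2n. \tag{4.1}
$$

For each $t$ form the $r\times r$ matrix

$$
H^t=\begin{pmatrix}e_1^\top\\ X^t/r\\ Y^t/r\end{pmatrix},
$$

where any entry of modulus greater than $1$ is replaced by $0$. Let $\hat H^t$ arise from $N^{-2}H^t$ by rounding each entry toward zero to a multiple of $2^{-\ell}$. Write each equation of

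$$
\hat H^tx^t=N^{-2}e_1
$$

as two opposite inequalities. Those from the first $s$ rows form $M_1^t$, and the others form $M_2^t$. This defines a system $Mx\le b$. The vector $b$ is fixed, $M_1^t$ depends only on $X^t$, and $M_2^t$ depends only on $Y^t$.

Let $\mathcal G$ be the event that the following three conditions hold for every $t$.

1. The first coordinate of $v^t$ satisfies $r^{-1/2}\le v_1^t\le2r^{-1/2}$.
2. All entries of $X^t$ and $Y^t$ have modulus at most $r$.
3. We have $|X^tx|^2+|Y^tx|^2\ge r^{-4}|x|^2$ for all $x\perp v^t$.

On $\mathcal G$ define $x_\circ=(v^t/v_1^t)_t$. Then $mr/4\le|x_\circ|^2\le mr$.

**Lemma 4.1.** *We have $\mathbb P(\mathcal G)\ge10^{-m}$. On $\mathcal G$, the equation $Mx=b$ has a solution $\hat x$ with $\|\hat x\|_\infty\le n$. Moreover, every $w$ with $\operatorname{def}(w)\le N^{-8}$ and $w\le b+N^{-8}$ at the outputs satisfies*

$$
|w-T_0x_\circ|\le CN^{-1/2}. \tag{4.2}
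$$

*Proof.* We first consider one $t$ and omit this index. As $r\to\infty$, the probability of the first condition tends to the standard normal measure of $[1,2]$, which exceeds $0.13$. The second condition fails with probability $o(1)$.

On $v^\perp$, the rows of $X$ and $Y$ form a square Gaussian matrix of order $r-1$. The distance of a row from the span of the others is the modulus of a standard normal variable. With probability at least $1-r^{-1/2}$, all these distances exceed $r^{-3/2}$. The inverse then has Frobenius norm at most $r^2$, which gives the third condition. Independence in $t$ yields $\mathbb P(\mathcal G)\ge10^{-m}$.

Assume that $\mathcal G$ holds, and write $x=\alpha v+x'$ with $x'\perp v$. Then $|x'|\le r^3|Hx|$ and $|\alpha|v_1\le|x_1|+|x'|\le(1+r^3)|Hx|$. Hence $\|H^{-1}\|\le r^4\le N^2$. Since $\|\hat H-N^{-2}H\|\le rN^{-7}$ and $Hx_\circ=e_1$, we obtain in each plane

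$$
\|\hat H^{-1}\|\le2N^4,\qquad |\hat x-x_\circ|\le2N^4\cdot rN^{-7}\cdot\sqrt r\le2N^{-2},
$$

where $\hat x=N^{-2}\hat H^{-1}e_1$. In particular, $\|\hat x\|_\infty\le n$.

Let $x$ be the vector of input values of $w$. By Lemma 2.1(i), (ii) we have $Mx\le b+Cn^3N^{-8}\mathbf 1$. The inequalities come in opposite pairs, so in each plane

$$
|x-\hat x|\le2N^4\sqrt r\cdot Cn^3N^{-8}\le CN^{-2}.
$$

The entries of $M$ have modulus at most $N^{-2}$. Lemma 2.1(i)–(iii) now gives

$$
\begin{aligned}
\|w-T_0x_\circ\|_\infty
&\le\|w-T_Mx\|_\infty+\|T_M(x-x_\circ)\|_\infty+\|(T_M-T_0)x_\circ\|_\infty\\
&\le Cn^3N^{-8}+CnN^{-2}+rN^{-2}\le C/N .
\end{aligned}
$$

This implies (4.2). ∎

*Proof of Theorem 1.1.* Take the data (2.2) with $R=n$ and $\delta=N^{-16}$. They are admissible for all $X$ and $Y$. By Lemma 2.1(iv), the data on $\{\xi_1\le2/3\}$ depend only on $X$, and the data on $\{\xi_1\ge1/3\}$ depend only on $Y$. The two processors of section 3 can therefore run the split algorithm.

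On $\mathcal G$, Proposition 2.1 and Lemma 4.1 show that $w=(y^*-\bar y)/\delta$ satisfies (4.2). By Lemma 2.1(iii),

$$
\kappa nmr\le|T_0x_\circ|^2\le Cnmr. \tag{4.3}
$$

In particular, $|y^*-\bar y|\ge N^{-16}$.

Put $\tilde w=(\tilde y-\bar y)/\delta$. With probability at least $20^{-m}$, the event $\mathcal G$ occurs and $|\tilde w-w|\le\frac12|w|$. We argue on this event. It gives $(\tilde w,w)\ge\frac12|w|^2$ and $|\tilde w|\le\frac32|w|$. By (4.2) and (4.3),

$$
(\tilde w,T_0x_\circ)\ge\kappa nmr,\qquad |\tilde w|\le C\sqrt{nmr}. \tag{4.4}
$$

Write $\tilde w=\tilde w_1+\tilde w_2$, where $\tilde w_i$ is the part returned by processor $i$, extended by zero. The map $T_0$ does not depend on $X$ or $Y$. Processor $i$ can therefore compute

$$
\zeta_i=\frac{T_0^\top\tilde w_i}{C_1n\sqrt r}.
$$

Since $\|T_0\|\le C\sqrt n$, a suitable constant $C_1$ ensures $|\zeta_i|\le\frac12\sqrt m$. From (4.4) and $1/v_1^t\le\sqrt r$ we obtain

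$$
\sum_t|(\zeta_1^t+\zeta_2^t,v^t)|\ge r^{-1/2}(\zeta_1+\zeta_2,x_\circ)\ge2\rho m
$$

with some $\rho\in(0,1)$ that depends only on $d$.

The ball of radius $\frac12\sqrt m$ in $\mathbb R^{mr}$ contains a $\frac\rho2\sqrt m$-net with at most $(1+2/\rho)^{mr}$ points. Each processor sends a net point nearest to its $\zeta_i$. This adds two messages of at most $Cmr$ bits. By the Cauchy–Schwarz inequality, the sum $\zeta$ of the two net points satisfies (3.2). Theorem 3.1 yields

$$
(k+2)\big(B+Cmr+r\log(2k+4)\big)\ge\kappa mr^2 .
$$

If $k\ge n$, then (1.1) is trivial. Otherwise $mr+r\log(2k+4)\le Cn^{d-1}$, and (1.1) follows from (4.1).

If the algorithm returns $\tilde u$, replace $w$, $\tilde w$, and $T_0$ by $h^2Lw$, $h^2(\tilde u-\bar u)/\delta$, and $h^2LT_0$. The estimates (4.2), (4.3), and $\|T_0\|\le C\sqrt n$ persist, by $\|h^2L\|\le4d$ and Lemma 2.1(iii). The rest of the proof is unchanged. ∎

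**A single active set step.** Consider Example 1 of [HIK] with $\psi=0$ and with the tracking term restricted to an observation set $\omega$. For a given active set $\mathcal A$, one step of the primal-dual active set strategy solves the linear optimality system of

$$
\begin{cases}
\min\ \frac12\sum_\omega(y-z)^2+\frac\beta2|u|^2\\
\text{subject to } Ly=u,\quad u=0\ \text{ on }\mathcal A .
\end{cases} \tag{4.5}
$$

**Theorem 4.1.** *Let $0<\beta\le N^{-22}$. There exist $\omega\subset\Omega_h$ and $z$ with $\|z\|_\infty\le1$ for which the following holds. Suppose that for every $\mathcal A\subset\Omega_h$ a split algorithm with data $\mathbf 1_{\mathcal A}$ returns, with probability at least $1/2$, the optimal state of (4.5) with relative Euclidean error at most $1/2$. Then (1.1) holds. The same is true for the optimal control. It suffices that the algorithm succeed whenever the optimal state has norm at least $1$.*

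*Proof.* Let $\omega$ consist of $\mathcal S$ and the outputs. Let $z=b$ at the outputs and $z=0$ elsewhere. These choices do not depend on $X$ or $Y$. Take $\mathcal A=\mathcal E$.

On $\mathcal G$, the state $T_M\hat x$ is feasible for (4.5) and has no tracking error. Hence the optimal state $w$ satisfies

$$
\sum_\omega(w-z)^2\le\beta|LT_M\hat x|^2\le C\beta Nn^8\le N^{-16}.
$$

Since also $Lw=0$ on $\mathcal E$, Lemma 4.1 gives (4.2). By (4.3) we have $|w|\ge1$. The proof of Theorem 1.1 now applies from (4.3) on, with $\bar y=\bar u=0$ and $\delta=1$. ∎

Thus no interface iteration solves (4.5) at a linear rate that is uniform in $h$, $\beta$, $\omega$, and $\mathcal A$.

**The case of one bound.** Both bounds are needed in Theorem 1.1. The next statement follows from the standard convergence argument for Schwarz methods; compare [BTW, P].

**Proposition 4.1.** *Let $\beta$ be fixed, let the data be admissible, and omit one of the two bounds in (P). For $\varepsilon\in(0,1)$, a deterministic split algorithm computes $y^*$ and $u^*$ with Euclidean error at most $\varepsilon$. It uses $O(\log(n/\varepsilon))$ messages of $O(n^{d-1}\log^2(n/\varepsilon))$ bits each, with constants depending on $d$ and $\beta$.*

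The proof is included in Appendix A.

*Remark 4.1.* The lower bounds have three limitations.

(i) They are worst-case statements about the algebraic error. In the hard instances of (P), the two bounds are nearly attained on overlapping sets that vary on the scale of the grid. The error to be halved lies far below the discretization error. Nothing is claimed for problems with regular, separated active sets.

(ii) Inequality (1.1) gives no information on direct factorizations of Newton systems, which transmit a dense Schur complement. The same is true of W-cycles, which use on the order of $n$ messages. For such methods only the reduction in Theorem 2.1 applies.

(iii) We do not know whether the exponent $1/2$ in Corollary 1.1 is optimal. Transmitting all data takes on the order of $h^{-1}$ messages of interface size. □

## Appendix A

*Proof of Lemma 2.1.* We describe the construction in one plane. Certain nodes will be declared *free*. The set $\mathcal S$ consists of all nodes of $\Omega_h$ that are not free in any plane.

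**Step 1: Matrices with entries $0,\pm1$.** Let $p=\lfloor n/8\rfloor$, $q=r(2\ell+1)$, and $D\in\{0,\pm1\}^{p\times q}$. Put $n_0=\lceil n/4\rceil$. We identify the lattice point $(a_1,a_2)\in\{0,\dots,4q\}\times\{0,\dots,4p\}$ with the node whose first two indices are

$$
(i_1,i_2)=(n_0+a_2+a_1,\ n_0+a_2-a_1). \tag{A.1}
$$

Under (A.1), the midpoint of a unit cell of this lattice is also a grid node. Its four neighbors in the plane are the corners of the cell. Only lattice points will be free. Consequently the cell midpoints, their neighbors outside the plane, and all neighbors of free nodes belong to $\mathcal S$.

To *retain* a cell means to put its midpoint into $\mathcal E$. If $w=0$ on $\mathcal S$, the equation $Lw=0$ at this midpoint says that the four corner values add up to zero.

A lattice point with two odd coordinates is called a *center*, and one with exactly one odd coordinate is called a *port*. Each center has four adjacent ports, with values $w_{\rm n},w_{\rm s},w_{\rm e},w_{\rm w}$, and four adjacent cells NE, NW, SE, SW. Each cell belongs to exactly one center. Points with two even coordinates are never free. If $w_{\rm c}$ is the value at the center, retaining NE thus imposes $w_{\rm c}+w_{\rm n}+w_{\rm e}=0$. The other three cells act in the same way.

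For $1\le i\le p$ and $1\le j\le q$, the following ports are free:

- the ports $(4j-3,a_2)$ with $a_2$ even;
- the ports $(a_1,4i-3)$ with $a_1\ge2$ even;
- the two ports $(4j-2,4i-1)$ and $(4j-1,4i-2)$.

The four centers of block $(i,j)$ are set up as follows.

| Center | Free | Retained cells | Resulting relation |
|---|---|---|---|
| $(4j-3,4i-3)$ | yes | all four | $w_{\rm n}=w_{\rm s},\ w_{\rm e}=w_{\rm w}$ |
| $(4j-3,4i-1)$ | no | NE, SE | $w_{\rm n}=w_{\rm s}=-w_{\rm e}$ |
| $(4j-1,4i-1)$ | no | SW | $w_{\rm s}=-w_{\rm w}$ |
| $(4j-1,4i-3)$ | yes | NW, SE if $D_{ij}=1$; NE, SW if $D_{ij}=-1$; SW, SE if $D_{ij}=0$ | $w_{\rm e}=w_{\rm w}+D_{ij}w_{\rm n}$ |

In the last line the south port is not free, so its value is zero.

Prescribe values $\chi_j$ at the ports $(4j-3,0)$, and put $s_{ij}=\sum_{j'\le j}D_{ij'}\chi_{j'}$. The equations then have exactly one solution $U_D\chi$ that vanishes on $\mathcal S$. It is given as follows.

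- The ports $(4j-3,a_2)$ and $(4j-1,4i-2)$ carry $\chi_j$, and the port $(4j-2,4i-1)$ carries $-\chi_j$.
- The ports $(4j-2,4i-3)$ and $(4j,4i-3)$ carry $s_{i,j-1}$ and $s_{ij}$.
- The first free center carries $-\chi_j-s_{i,j-1}$. The second carries $-s_{ij}$ if $D_{ij}=1$, and $-s_{i,j-1}$ otherwise.

Thus the right end $(4q,4i-3)$ of row $i$ carries $(D\chi)_i$, and $\|U_D\chi\|_\infty\le q\|\chi\|_\infty$.

Suppose now that $w$ takes the values $\chi_j$ at the ports $(4j-3,0)$ and that $\operatorname{def}(w)\le\eta$. Each retained cell equation, written in the free values alone, then holds with error at most $C\eta$. These errors accumulate to at most $Cp\eta$ along a column, and then to at most $Cpq\eta$ along a row. Hence, in this plane,

$$
\|w-U_D\chi\|_\infty\le Cn^2\eta. \tag{A.2}
$$

**Step 2: Binary digits.** To each variable $x_j$ assign $2\ell+1$ consecutive columns

$$
\chi_{j,0},\ \chi_{j,1},\ \chi'_{j,1},\ \dots,\ \chi_{j,\ell},\ \chi'_{j,\ell}.
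$$

The lowest port of the column $\chi_{j,0}$ is the $j$th input. For $1\le l\le\ell$ introduce the two auxiliary rows

$$
\chi_{j,l}-\chi'_{j,l},\qquad \chi_{j,l}+\chi'_{j,l}-\chi_{j,l-1}.
$$

Write $M^t_{ij}=\sum_{l=1}^\ell D_{ijl}2^{-l}$ with $D_{ijl}\in\{0,\operatorname{sign}M^t_{ij}\}$, and represent row $i$ of $M^t$ by $\sum_{j,l}D_{ijl}\chi_{j,l}$. The matrix $D$ consists of the rows for $M_1^t$, the auxiliary rows, as many zero rows as are needed to reach $p$ rows in all, and finally the rows for $M_2^t$. The right ends of the rows for $M^t$ are the outputs. The right ends of all other rows are moved into $\mathcal S$.

Define $T_Mx=U_D\chi$ in each plane, with $\chi_{j,0}=x_j$ and $\chi_{j,l}=\chi'_{j,l}=2^{-l}x_j$. Set $T_Mx=0$ off the planes. Step 1 gives (i).

For (ii), let $\eta=\operatorname{def}(w)$, and let $\chi$ be the vector of values of $w$ at the lowest ports. By (A.2), the auxiliary rows evaluated at $\chi$ have modulus at most $Cn^2\eta$. Hence $|2\chi_{j,l}-\chi_{j,l-1}|\le Cn^2\eta$. Summing a geometric series shows that $\chi_{j,l}$ and $\chi'_{j,l}$ are within $Cn^2\eta$ of $2^{-l}x_j$. Now (ii) follows from (A.2) and the bound $q\le n$ for the norm of $U_D$.

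The functions $T_Mx$ and $T_0x$ differ only by the partial sums in the rows for $M^t$. These sums are bounded by $\sum_j|M_{ij}x_j|$, which gives the first claim in (iii).

The contributions of different variables $x_j$ to $T_0x$ have disjoint supports, because each auxiliary partial sum returns to zero within the columns of its own variable. In a column of level $l$, all values are bounded by $C2^{-l}|x_j|$. The value $x_j$ itself occurs at more than $p$ ports. Therefore $p|x|^2\le|T_0x|^2\le Cp|x|^2$. At the free nodes we have $h^2LT_0x=2d\,T_0x$, and $\|h^2L\|\le4d$. This completes (iii).

Finally, (A.1) and $q\le n/200$ place the first two coordinates of the whole construction in $[0.23,0.77]$, up to $O(h)$. The rows for $M_1^t$ lie in $\{\xi_1\le0.29+O(h)\}$, and those for $M_2^t$ lie in $\{\xi_1\ge0.73-O(h)\}$. The entries of $D$ enter only through the retained cells in the last line of the table. This proves (iv) and the statement on the location of the sets. □

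*Proof of Proposition 4.1.* Both problems reduce to minimizing

$$
F(v)=\tfrac12|Lv|^2+\Phi(v),
$$

where $\Phi$ is a sum of closed convex functions of the individual nodal values.

- With the state bound alone, take $v=y$. Then $\Phi$ is $\frac1{2\beta}|v-z|^2$ plus the indicator function of $\{v\le\varphi\}$.
- With the control bound alone, take the adjoint state as $v$, and put $\Phi(v)=-(Lz,v)+\sum_\xi\int_0^{v(\xi)}\min(\psi(\xi),t/\beta)\,dt$. The optimality system shows that $y^*=z-Lv^*$.

In both cases $F(0)-F(v^*)=O(N)$. Moreover, $G(v):=F(v)-F(v^*)\ge\frac12|L(v-v^*)|^2$.

Starting from $v=0$, the processors alternately minimize $F$ over the values on $\{\xi_1\le3/5\}$ and over the values on $\{\xi_1\ge2/5\}$. Each minimization needs the other processor's values on only two grid hyperplanes.

Fix a smooth function $\theta(\xi_1)\in[0,1]$ that equals $1$ for $\xi_1\le2/5$ and $0$ for $\xi_1\ge3/5$. Let $e=v^*-v$. The discrete product rule, together with $|\nabla_he|^2=(Le,e)$ and $|e|\le|Le|$, gives

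$$
|L(\theta e)|^2+|L((1-\theta)e)|^2\le C_0|Le|^2
$$

with $C_0\ge1$ independent of $h$. For $t\in[0,1]$, convexity at each node yields

$$
F(v+t\theta e)+F(v+t(1-\theta)e)-2F(v)\le-tG(v)+C_0t^2G(v).
$$

After the first step, $v$ is optimal on one of the two subdomains. One of the first two terms on the left is therefore at least $F(v)$. Taking $t=1/(2C_0)$, we see that the next minimization multiplies $G$ by at most $1-1/(4C_0)$. Thus $k=O(\log(n/\varepsilon))$ steps suffice. Each processor obtains its part of $y$ and $u$ from its last iterate by applying local stencils.

It remains to round the messages. The exact iterates are bounded by a power of $n$. By strong convexity, a subdomain minimizer depends on the received values with Lipschitz constant at most $\|L^2\|\le Cn^4$. It is therefore enough to round each transmitted number to within $\varepsilon N^{-1}(Cn^4)^{-k-2}$. This takes $O(\log^2(n/\varepsilon))$ bits per number. □
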